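# Sharp Limits of Source Data Selection for Hard Parameter Sharing under Finite Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of two-task hard parameter sharing in $p$-dimensional linear regression has a known limit when the source features are a linear transform of i.i.d. entries with a finite $\varphi$-th moment, $\varphi>4$. We determine how far this limit can be improved by *choosing* the $n\asymp p$ source samples from a pool of size $N\ge 2n$. We assume that the covariate shift and the target design are well conditioned. First, we prove a variance formula that holds for all subsets of the pool at once, for $N\le p^\varphi$. It depends on each selected row only through the size and position of its largest whitened entry. Second, we show that the largest gain permitted by the moment assumption has order
$$\min\Big\{1,\ \sqrt{\log(N/n)/p}+N^{2/\varphi}/p\Big\}.$$
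Thus selection can change the limit only when $N\gtrsim p^{\varphi/2}$, and at that size it does so for some laws. In the Gaussian random-effect model, the same bound applies to every estimator with adaptive label queries. Third, for power-law entries we find the exact gain when its polynomial term dominates and tends to zero, and a one-pass rule that attains it. Without covariate shift, we also find the exact optimal variance at the critical pool size.

## 1 Introduction

Hard parameter sharing (HPS) fits one representation to several tasks. Anonymous (2020), cited below as [A], computed the limiting variance of HPS for two linear regression tasks under covariate shift. The limit is universal: it is the same for every entry distribution with a bounded $\varphi$-th moment, $\varphi>4$. That work also proposes adding source data progressively, so that only part of the available data is used.

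A learner who uses only part of the data can also decide *which* part. The theory in [A] does not cover this choice, because selected rows no longer have independent entries. This raises a natural question: how large must the pool be before some choice of rows beats the limit?

For Gaussian entries, concentration and a union bound show that the pool must be exponentially large. We show that under the moment assumption of [A] a polynomial pool can suffice, and we find the sharp exponent. The parameter $\varphi$ affects only the error term in [A], but it determines the value of data selection.

### 1.1 Setup and Main Results

Task one is the source and task two is the target. The source pool has features $Z(\Sigma^{(1)})^{1/2}$, where $Z\in\mathbb R^{N\times p}$ has i.i.d. entries. The target features are $X^{(2)}=Z^{(2)}(\Sigma^{(2)})^{1/2}\in\mathbb R^{n_2\times p}$, independent of the pool. We choose a set $S$ of $n$ source rows. As in [A, (3.1)], HPS is least squares on these rows together with the target data.

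Let $M=(\Sigma^{(1)})^{1/2}(\Sigma^{(2)})^{-1/2}$, and write $\operatorname{tr}=p^{-1}\operatorname{Tr}$. The variance term [A, (3.3)] equals $\sigma^2V(S)$, where
$$V(S)=\operatorname{tr}\Big[Q\big(K+p^{-1}Z_S^\top Z_S\big)^{-1}\Big],\qquad Q=(MM^\top)^{-1},\qquad K=p^{-1}M^{-\top}Z^{(2)\top}Z^{(2)}M^{-1}.\tag{1.1}$$
If the tasks share their regression vector and $S$ is chosen without labels, then $\sigma^2V(S)$ is the entire expected prediction loss given the features. Except in Theorem 3.5, we condition on the target features.

**Assumption 1.1.** Fix $\tau\in(0,1)$, $\varphi>4$ and $m>0$.

(a) $K$ and $Q$ are deterministic symmetric matrices with eigenvalues in $[\tau,1/\tau]$.

(b) $\rho:=n/p\in[\tau,1/\tau]$ and $N\ge2n$.

(c) An entry $z$ of $Z$ has mean zero and variance one, and $\mathbb P(|z|>t)\le mt^{-\varphi}$ for all $t>0$. Its law may depend on $p$.

Under the hypotheses of [A, Theorem 3.1], condition (a) holds with high probability after decreasing $\tau$, by [A, Fact E.1]. Condition (c) is implied by $\mathbb E|z|^\varphi\le m$. Two scales appear throughout:
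$$\delta=\sqrt{\frac{\log(eN/n)}{p}},\qquad h=\frac{N^{2/\varphi}}{p}.$$

**Main results.** Our first result (Theorem 2.1) approximates $V(S)$ for all $S$ at once, with error $O(\delta+\sqrt{\delta h})$ when $N\le p^\varphi$. Our second result (Theorem 3.1) says that no subset gains more than $O(\delta+h)$. It also constructs laws with bounded $\varphi$-th moment that gain $\Omega(\min\{1,\delta+h\})$. Three consequences follow.

*Range of the error bound.* The variance estimate [A, (3.4)] holds for all subsets simultaneously when $N\le p^{1+\varphi/4}$. For larger exponents, the worst-case expected gain exceeds its error scale $p^{-(\varphi-4)/(2\varphi)}$ by a power of $p$.

*Range of the limit.* The limit itself holds for all subsets when $N=o(p^{\varphi/2})$. It can fail when $N\asymp p^{\varphi/2}$.

*Other estimators (Corollary 3.2).* In the Gaussian random-effect model, active learning with any estimator obeys the same bounds.

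For power-law entries we obtain exact constants. Example 3.4 treats $\delta\ll h\ll1$ under any well-conditioned shift. Theorem 3.5 treats $h\asymp1$ without shift.

**Proof techniques.** A union bound over subsets requires exponentially small failure probabilities, which heavy tails do not provide. We therefore condition on all entries larger than $\delta^{-1/2}$. At this threshold, quadratic forms in the remaining entries have just enough exponential moments to pay for the choice of each row. Replacing the rows one at a time reduces every subset to a Gaussian matrix plus a sparse deterministic matrix.

### 1.2 Related Work

The closest work is [A] and its published version, Yang et al. (2025). Both treat one i.i.d. source sample. For a single sample, the published error bound is smaller than our uniform one. Mourtada (2022) proves the distribution-free bound $p/(n-p+1)$ for the variance of single-task least squares with i.i.d. rows. It does not apply to selected rows.

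Minimizing (1.1) is an A-optimal design problem; see Nikolov et al. (2022) for approximation algorithms and Chen and Price (2019) for active regression. Riquelme et al. (2017) select rows online by thresholding a norm, and our one-pass rule is of that kind. Their lower bound compares the design with an orthogonal one, so it does not resolve the gap between $p/n$ and $p/(n-p)$. Kolossov et al. (2024) analyze score-based selection in high dimensions, and Rezaei et al. (2025) optimize the source covariance. We do not know of an earlier sharp bound on the best subset under finite moments in the proportional regime.

Several of our tools are borrowed. The row replacement is Lindeberg's method (Chatterjee, 2006). Equation (2.1) is an information-plus-noise equation of the type in Dozier and Silverstein (2007) and Hachem et al. (2007). Separating a few large entries from the bulk is the main idea in the large deviation results of Bordenave and Caputo (2014) and Groux (2017). Poisson limits of large entries appear in Auffinger et al. (2009). For Gaussian entries, the upper bound $O(\delta)$ follows from concentration as in Guionnet and Zeitouni (2000), and we do not claim it as new.

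**Organization.** Section 2 gives the uniform formula. Section 3 derives the gain from selection, and Section 4 concludes. Appendices A–C contain the proofs.

**Notations.** Maxima and minima over $S$ range over subsets of $[N]$ of size $n$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the nuclear norm, and $|\cdot|$ for the Euclidean norm. Constants $c,C>0$ depend only on $\tau,\varphi,m$. We take $p$ large in terms of these parameters.

## 2 A Variance Formula for All Subsets

For row $j$ of $Z$, let $I_j$ be the position of its largest entry in absolute value, with ties broken uniformly at random. Define
$$y_j=Z_{jI_j}^2/p,\qquad D_S=\sum_{j\in S}y_j\,e_{I_j}e_{I_j}^\top .$$
For a positive semidefinite matrix $H$, consider the following equations in $a,u\ge0$:
$$R=\Big(K+a\operatorname{Id}+\frac{H}{1+u}\Big)^{-1},\qquad u=\operatorname{tr}R,\qquad a=\big(\rho-1+\operatorname{tr}KR\big)_+ .\tag{2.1}$$
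They have a unique solution by Lemma A.1. Set $\Phi(H)=\operatorname{tr}QR$.

**Theorem 2.1.** *Under Assumption 1.1, if $N\le p^\varphi$, then*
$$\mathbb E\max_S\big|V(S)-\Phi(D_S)\big|\le C\big(\delta+\sqrt{\delta h}\big).$$

**Comparison to an unselected sample.** At $H=0$, we denote the solution of (2.1) by $a_0,u_0,R_0$. It cannot have $a_0=0$, since then $\operatorname{tr}KR_0=1$ and the last equation gives $a_0=\rho$. Hence $a_0=\rho-a_0u_0$, that is,
$$R_0=(K+a_0\operatorname{Id})^{-1},\qquad a_0=\frac{\rho}{1+u_0}\ge c.$$
Theorem 3.1(i) below, applied with $N=2n$, gives
$$\mathbb E\big|V([n])-\Phi(0)\big|\le Cp^{-1/2}.\tag{2.2}$$
Thus $\Phi(0)$ is the variance limit of [A], conditioned on the target. Up to the error in Theorem 2.1, selection acts only through the diagonal matrix $D_S$.

**Proof overview.** We first compute the expected variance when a deterministic matrix is added to a Gaussian one (Lemma A.2). We then bound the cost of replacing a row by its largest entry plus a Gaussian vector (Lemma A.4). This cost has an exponential moment once the large entries are fixed, so it can be summed uniformly over $S$. The details are in Appendix A.

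## 3 The Gain from Selection: Sharp Order and Exact Constants

**Theorem 3.1.** *Suppose Assumption 1.1(a) and (b) hold.*

*(i) For every law satisfying Assumption 1.1(c),*
$$\mathbb E\max_S|V(S)-\Phi(0)|\le C\min\{1,\delta+h\}.$$

*(ii) There is an entry law, depending on $p,n,N$, with mean zero, variance one, and $\varphi$-th absolute moment at most that of a standard Gaussian, such that*
$$\mathbb E\Big[V([n])-\min_SV(S)\Big]\ge c\min\{1,\delta+h\}.$$

We have $h\le p^{-(\varphi-4)/(2\varphi)}$ exactly when $N\le p^{1+\varphi/4}$, and $h\to0$ exactly when $N=o(p^{\varphi/2})$. Together with Markov's inequality, this gives the two ranges stated in the introduction.

**Can another estimator do better?** Consider the random-effect model of [A]. Here $\beta^{(k)}=\beta_0+\tilde\beta^{(k)}$, with independent components $\beta_0\sim\mathcal N(0,\kappa^2\operatorname{Id}/p)$ and $\tilde\beta^{(k)}\sim\mathcal N(0,d^2\operatorname{Id}/p)$. We take the label noise to be independent $\mathcal N(0,\sigma^2)$.

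An *active learner* sees the target data and all pool features. It queries $n$ distinct source labels, adaptively, and outputs any estimate of $\beta^{(2)}$. Let $L_{\rm act}$ be the smallest expected target prediction loss of an active learner. Let $L_{\rm pas}$ be the Bayes loss when the first $n$ labels are queried.

**Corollary 3.2.** *Suppose Assumption 1.1(b) and (c) hold. Suppose $\kappa$, $\sigma$ and the eigenvalues of both covariances lie in $[\tau,1/\tau]$, that $d\le1/\tau$, and that $X^{(2)}$ is fixed with $\|X^{(2)}\|^2\le p/\tau$. Then*
$$0\le L_{\rm pas}-L_{\rm act}\le C\min\{1,\delta+h\}.$$
*For a law as in Theorem 3.1(ii), the difference is at least $c\min\{1,\delta+h\}$.*

This accounts for both bias and variance, and it does not require $n_2>p$.

**Which rows should be chosen?** Below the critical pool size, the problem becomes linear. Define
$$\chi=\frac{\operatorname{tr}QR_0^2}{1+\operatorname{tr}KR_0^2},\qquad \Omega=\frac{R_0(Q-\chi K)R_0}{1+u_0},\qquad c_i=\Omega_{ii}.$$
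The weights satisfy $|c_i|\le C$, and their average is $\operatorname{tr}\Omega=\chi/(1+u_0)\ge c$. We call $c_{I_j}y_j$ the *score* of row $j$.

**Theorem 3.3.** *Under Assumption 1.1, if $h\le1$, then*
$$\mathbb E\max_S\Big|V(S)-\Phi(0)+\frac1p\sum_{j\in S}c_{I_j}y_j\Big|\le C\Big(\delta+\sqrt{\delta h}+h^{1+\frac1{\varphi+3}}\Big).$$

The error is $o(h)$ when $\delta\ll h\ll1$. In that range, sorting the rows by score solves the design problem up to $o(h)$.

**Example 3.4 (Power-law entries).** *Suppose Assumption 1.1 holds with a fixed law satisfying $t^\varphi\,\mathbb P(|z|>t)\to b\in(0,\infty)$. Put*
$$h_b=\frac{(bN)^{2/\varphi}}p,\qquad \bar c=\Big(\frac1p\sum_{i=1}^p(c_i)_+^{\varphi/2}\Big)^{2/\varphi}.$$
*If $h\to0$ and $\delta/h\to0$, then*
$$\Phi(0)-\min_SV(S)=(1+o_{\mathbb P}(1))\,\frac{\varphi}{\varphi-2}\,\rho^{1-2/\varphi}\,\bar c\,h_b .$$
*The following one-pass rule attains this gain. Until $n$ rows are accepted, accept a row if its score exceeds $\bar c\rho^{-2/\varphi}h_b$, or if all remaining rows are needed to reach $n$.*

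Such a law satisfies the moment assumption of [A] with every exponent in $(4,\varphi)$.

**The critical pool size.** When $h\asymp1$, large entries in the same column have diminishing returns. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process. For $\zeta,\theta,\rho_1>0$, define
$$s_l=\zeta\sum_{k=1}^{l}\Gamma_k^{-2/\varphi},\qquad g_l=\frac1{\theta+s_{l-1}}-\frac1{\theta+s_l},$$
with $s_0=0$, and
$$U(\theta)=\frac1\theta-\inf_{x>0}\Big\{\rho_1x+\mathbb E\sum_{l\ge1}(g_l-x)_+\Big\}.$$

**Theorem 3.5.** *Let $M=\operatorname{Id}$. Suppose the entries of $Z$ and $Z^{(2)}$ are i.i.d. from a fixed law as in Example 3.4. Assume $n/p\to\rho_1\in(0,\infty)$, $n_2/p\to\rho_2\in(1,\infty)$ and $h_b\to\zeta\in(0,\infty)$. Put $\nu=\rho_1+\rho_2-1$. Then*
$$\min_SV(S)\ \longrightarrow\ \frac{\theta^\star}{\nu}-1\quad\text{in probability},$$
*where $\theta^\star$ is the unique positive solution of $U(\theta)+\nu/\theta=1$.*

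Since $U(\theta)<1/\theta$, this limit is strictly below the value $1/\nu$ given by [A], for every $\zeta>0$. As $\zeta\to0$, it tends to $1/\nu$.

As $\zeta\to\infty$, we have $g_1\to1/\theta$ and $\sum_{l\ge2}g_l\to0$. Hence $U(\theta)\to(1-\rho_1)_+/\theta$, and the limit tends to $(1-\rho_1)_+/\nu$. In particular, if $n\ge p$, a pool of size a large constant times $p^{\varphi/2}$ makes the limiting variance as small as desired.

## 4 Conclusions and Discussions

The variance limit of [A] is universal for random samples. For selected samples, its finite-moment assumption guarantees the same limit exactly up to the pool size $p^{\varphi/2}$. For power-law entries we found the optimal gain in the range $\delta\ll h\ll 1$ and, without covariate shift, at the critical size.

Two questions remain open. Under a general shift at the critical size, Theorem 2.1 reduces the problem to minimizing $\Phi(D_S)$, but we have not solved that problem explicitly. Our loss bounds also do not cover learners that see all $N$ source labels before selecting.

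## A Proof of Theorem 2.1

For any matrix $X$ with $p$ columns, write $V(X)=\operatorname{tr}[Q(K+X^\top X/p)^{-1}]$.

### A.1 Self-Consistent Equations

Write $R(a,u)$ for the matrix in (2.1) at arbitrary $a,u\ge0$.

**Lemma A.1.** *For every $H\succeq0$, the system (2.1) has a unique solution $(a,u)$. If $\bar a\ge0$ and $\bar u\in[0,1/\tau]$ satisfy its two scalar equations up to an error $\epsilon$, then*
$$|\bar a-a|+|\bar u-u|+\|R(\bar a,\bar u)-R(a,u)\|\le C\epsilon .$$
*Moreover, $a$, $u$ and $\Phi$ are $C$-Lipschitz in $H$ for the norm $\|\cdot\|_1/p$.*

*Proof.* We have $\|R\|\le1/\tau$, $\partial_aR=-R^2$, and
$$0\preceq\partial_uR=(1+u)^{-2}RHR\preceq R.$$
So $R$ is $C$-Lipschitz in $(a,u)$, uniformly in $H$.

For fixed $u$, the function $a\mapsto a-(\rho-1+\operatorname{tr}KR)_+$ is nonpositive at zero and increases with slope at least one. It has a unique root $a(u)$, which is nondecreasing and $C$-Lipschitz in $u$. After division by $1+u$, the remaining equation becomes
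$$\psi(u):=\frac u{1+u}-\operatorname{tr}\big[(1+u)(K+a(u)\operatorname{Id})+H\big]^{-1}=0.$$
The function $\psi$ increases with slope at least $(1+u)^{-2}$, and $\psi(0)<0\le\psi(1/\tau)$. This proves existence and uniqueness.

For an approximate solution, $|\bar a-a(\bar u)|\le\epsilon$. Hence $|\psi(\bar u)|\le C\epsilon$, so $|\bar u-u|\le C\epsilon$. The other two bounds follow.

Finally, replacing $H$ by $H'$ at fixed $(a,u)$ changes $R$ by at most $C\|H-H'\|_1$ in nuclear norm. The solution for $H$ therefore solves the equations for $H'$ up to an error $C\|H-H'\|_1/p$. This gives the last claim. ∎

**Lemma A.2.** *Let $A\in\mathbb R^{n\times p}$ be deterministic, and let $W\in\mathbb R^{n\times p}$ have i.i.d. standard Gaussian entries. Then*
$$|\mathbb EV(A+W)-\Phi(A^\top A/p)|\le C/p.$$

*Proof.* Put $\hat A=A/\sqrt p$, $\hat W=W/\sqrt p$, $Y=\hat A+\hat W$ and $H=\hat A^\top\hat A$. Let $G=(K+Y^\top Y)^{-1}$ and $\bar G=\mathbb EG$.

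Since $GY^\top YG\preceq G$, both $\|G\|$ and $\|YG\|$ are at most $C$. For symmetric $B$ with $\|B\|\le C$, the gradient of $\operatorname{tr}BG$ in $W$ is $-2p^{-3/2}YGBG$. Its Frobenius norm is at most $C/p$. By the Gaussian Poincaré inequality, $\operatorname{tr}BG$ has standard deviation at most $C/p$.

Gaussian integration by parts gives
$$\mathbb E[\hat WG]=-\mathbb E[(\operatorname{tr}G)YG]-p^{-1}\mathbb E[YG^2],$$
$$\mathbb E[\hat W^\top YG]=\mathbb E[(\rho-1+\operatorname{tr}KG)G]-p^{-1}\mathbb E[GY^\top YG].$$
In the second identity we used $p^{-1}\operatorname{Tr}YGY^\top=1-\operatorname{tr}KG$.

Set $\bar u=\operatorname{tr}\bar G$ and $\bar a=\rho-1+\operatorname{tr}K\bar G$. We have $\bar a\ge0$ because $YGY^\top\preceq\operatorname{Id}_n$. The two identities imply
$$(1+\bar u)\,\mathbb E[YG]=\hat A\bar G+E_1,\qquad \mathbb E[\hat W^\top YG]=\bar a\bar G+E_2,$$
with $\|E_1\|+\|E_2\|\le C/p$. Substitute these into $\operatorname{Id}=K\bar G+\hat A^\top\mathbb E[YG]+\mathbb E[\hat W^\top YG]$. With $\bar R=R(\bar a,\bar u)$, we get
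$$\bar G-\bar R=-\bar R\Big(\frac{\hat A^\top E_1}{1+\bar u}+E_2\Big).$$
Since $\bar RH\bar R\preceq(1+\bar u)\bar R$, we have $\|\bar R\hat A^\top\|\le C$. Hence $\|\bar G-\bar R\|\le C/p$. So $(\bar a,\bar u)$ solves (2.1) up to $C/p$, and Lemma A.1 completes the proof. ∎

### A.2 Quadratic Forms of One Row

**Lemma A.3.** *Let $T\ge1$. Let $v\in\mathbb R^p$ have independent centered entries with $|v_i|\le2T$, $\mathbb Ev_i^2\le2$ and $\mathbb Ev_i^4\le C$. If $B$ is symmetric with $\|B\|\le1$, and $|\mu|\le c/T^2$ for a small enough $c$, then*
$$\mathbb E\exp\big(\mu(v^\top Bv-\mathbb Ev^\top Bv)\big)\le\exp(C\mu^2p).$$

*Proof.* By Cauchy–Schwarz, we may treat the diagonal and off-diagonal parts separately. The diagonal part is a sum of independent centered variables bounded by $4T^2$, each with variance at most $C$. The bound follows from $e^x\le1+x+x^2$ for $|x|\le1$.

Let $B_0$ be the off-diagonal part of $B$, and let $v'$ be an independent copy of $v$. The decoupling inequality (Vershynin, 2018, Theorem 6.1.1) states that $\mathbb EF(v^\top B_0v)\le\mathbb EF(4v^\top B_0v')$ for convex $F$. Symmetrizing $v$ and $v'$ then gives
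$$\mathbb Ee^{\mu v^\top B_0v}\le\mathbb Ee^{t\,\epsilon^\top L\epsilon'},\qquad t=16\mu,\qquad L=\operatorname{diag}(v)B_0\operatorname{diag}(v'),$$
where $\epsilon,\epsilon'$ are independent vectors of random signs.

Fix $v,v'$, and let $g$ be a standard Gaussian vector. Since $\|L\|\le8T^2$, we may assume $t^2\|L\|^2\le1/2$. Then
$$\mathbb Ee^{t\epsilon^\top L\epsilon'}\le\mathbb Ee^{t^2|L\epsilon'|^2/2}=\mathbb Ee^{tg^\top L\epsilon'}\le\mathbb Ee^{t^2|L^\top g|^2/2}\le e^{t^2\|L\|_F^2}.$$
Write $\|L\|_F^2=\sum_iv_i^2\omega_i$, where $\omega_i=\sum_l(B_0)_{il}^2v_l'^2$. We have $\omega_i\le4T^2$ and $\sum_i\omega_i\le|v'|^2$. Apply $e^x\le1+2x$ on $[0,1]$, first to the entries of $v$ and then to those of $v'$:
$$\mathbb Ee^{t^2\|L\|_F^2}\le\mathbb Ee^{4t^2|v'|^2}\le e^{16t^2p}.\qquad∎$$

For the rest of this appendix, assume $N\le p^\varphi$ and set
$$\ell=\log(eN/n),\qquad T=\delta^{-1/2},\qquad \varepsilon=\min\{1,\sqrt{\delta/h}\}.$$
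Since $1\le\ell\le C\log p$ and $\varphi>4$, we have $T^\varphi\ge p$ and $T^2\le\sqrt p\le p\delta$.

Call an entry a *spike* if its absolute value exceeds $T$. For a row $x$, let $w$ keep its spikes and set the other entries to zero. Let $w^\circ$ keep only the largest spike, with $w^\circ=0$ if there is none. Put $\pi(w)=\sum_{i\ne l}|w_iw_l|$.

**Lemma A.4.** *Condition on $w$ and on the tie-breaking. For each symmetric $B$ with $\|B\|\le1$, there is a function $\xi(x,B)\ge0$ such that*
$$\big|x^\top Bx-\operatorname{Tr}B-w^{\circ\top}Bw^\circ\big|\le\xi(x,B)+C\big(\varepsilon|w|^2+\pi(w)+p\delta/\varepsilon\big),$$
$$\mathbb E\big[e^{c\varepsilon\delta\,\xi(x,B)}\mid w\big]\le e^{C\ell}.$$

*Proof.* Write $x=w+\bar x+v$, where $\bar x=\mathbb E[x-w\mid w]$. Given $w$, the entries of $v$ are independent and centered, and they vanish at the spikes.

By Assumption 1.1(c), the law of $z$ given $|z|\le T$ has mean $O(T^{1-\varphi})=O(T/p)$ and variance $1+O(T^2/p)$. Its fourth moment is bounded. So $v$ satisfies the hypotheses of Lemma A.3, and
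$$|\bar x|\le CT/\sqrt p,\qquad |v|\le2T\sqrt p.$$
If $k$ is the number of spikes, then $k\le1+\pi(w)$. We now bound the terms in the expansion of $x^\top Bx$:
$$|2\bar x^\top B(v+w)+\bar x^\top B\bar x|\le C(T^2+|w|),\qquad |\mathbb E[v^\top Bv\mid w]-\operatorname{Tr}B|\le CT^2+k,$$
$$|w^\top Bw-w^{\circ\top}Bw^\circ|\le2\pi(w),\qquad 2|v^\top Bw|\le\frac{(v^\top Bw)^2}{\varepsilon|w|^2}+\varepsilon|w|^2 .$$
Since $|w|\le\varepsilon|w|^2+1/\varepsilon$, the first claim holds with
$$\xi=\big|v^\top Bv-\mathbb E[v^\top Bv\mid w]\big|+\frac{(v^\top Bw)^2}{\varepsilon|w|^2},$$
where the second term is zero if $w=0$.

Recall that $\delta=T^{-2}$ and $\delta^2p=\ell$. By Lemma A.3, the first term of $\xi$ has exponential moment at most $2e^{C\ell}$ at parameter $2c\varepsilon\delta$. By Hoeffding's lemma, $v^\top Bw/|w|$ is sub-Gaussian with variance proxy $T^2$. So the second term has exponential moment at most $2$ at the same parameter. Cauchy–Schwarz gives the second claim. ∎

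### A.3 Replacing the Rows of Every Subset

We use one elementary bound repeatedly. Suppose $Y_1,\dots,Y_N\ge0$ satisfy $\mathbb P(Y_j>t)\le\Lambda t^{-q}$ with $q>1$. Then, for $1\le k\le N$,
$$\mathbb E\max_{|J|\le k}\sum_{j\in J}Y_j\le\frac q{q-1}\,k\Big(\frac{N\Lambda}k\Big)^{1/q}.\tag{A.1}$$
Indeed, the sum is at most $kt+\sum_{j\le N}(Y_j-t)_+$, and we take $t=(N\Lambda/k)^{1/q}$.

**Step 1: the spikes.** The number $k$ of spikes in a row is binomial with mean at most $pmT^{-\varphi}\le m$. Its moments of every fixed order are therefore bounded.

If $|w|^2>t$, then some $i$ satisfies $x_i^2(1+k_{-i})>t$, where $k_{-i}$ counts the spikes outside position $i$. By independence,
$$\mathbb P(|w|^2>t)\le Cpt^{-\varphi/2}.$$
Choose $q\in(4,\varphi)$ with $(\varphi+1)(1/q-1/\varphi)\le1/4-1/\varphi$. Since $\pi(w)\le k^2\max_{i\ne l}|x_ix_l|$, independence also gives
$$\mathbb E\pi(w)^q\le p^2(\mathbb E|z|^q)^2\,\mathbb E(2+k)^{2q}\le Cp^2.$$
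Applying (A.1), and using $N\le p^\varphi$ and $\delta\ge p^{-1/2}$, we obtain
$$\mathbb E\max_S\frac1{p^2}\sum_{j\in S}|w_j|^2\le Ch,\qquad \mathbb E\max_S\frac1{p^2}\sum_{j\in S}\pi(w_j)\le\frac{C(Np)^{1/q}}p\le C\sqrt{\delta h}.\tag{A.2}$$

**Step 2: one replacement.** Let $X$ be any matrix with $p$ columns, and let $G=(K+X^\top X/p)^{-1}$. By the Sherman–Morrison formula, appending a row $x$ decreases $V$ by
$$\frac1p\cdot\frac{x^\top GQGx/p}{1+x^\top Gx/p}.\tag{A.3}$$
We have $GQG\preceq\tau^{-2}G$, and the map $(\alpha,\gamma)\mapsto\alpha/(1+\gamma)$ is $C$-Lipschitz on $\{0\le\alpha\le\tau^{-2}\gamma\}$. So appending $x'$ instead of $x$ changes $V$ by at most
$$\frac C{p^2}\sum_{B\in\{\tau G,\ \tau^3GQG\}}|x^\top Bx-x'^\top Bx'|.\tag{A.4}$$
Both matrices $B$ have norm at most one. If $x'=w^\circ+g$ with $g$ standard Gaussian, then
$$\mathbb E_g|x'^\top Bx'-\operatorname{Tr}B-w^{\circ\top}Bw^\circ|\le\sqrt{2p}+2|w|\le C(\varepsilon|w|^2+p\delta/\varepsilon).\tag{A.5}$$

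**Step 3: the union bound.** Condition on all spikes in the pool and on the tie-breaking. Fix $S=\{j_1<\dots<j_n\}$, and let $A_S$ have rows $w^\circ_{j_1},\dots,w^\circ_{j_n}$.

Start from $A_S+W$, and replace its rows in order by the actual rows $x_{j_1},\dots,x_{j_n}$. At step $l$, the two matrices $B$ in (A.4) depend only on the earlier actual rows, the later Gaussian rows and the spikes.

Let $\xi_l^S$ be the sum of $\xi(x_{j_l},B)$ over these two matrices, averaged over $W$. By Lemma A.4, Jensen's inequality and Cauchy–Schwarz, after decreasing $c$,
$$\mathbb E\big[e^{c\varepsilon\delta\xi_l^S}\mid\text{spikes},\,x_{j_1},\dots,x_{j_{l-1}}\big]\le e^{C\ell}.$$
Iterating gives $\mathbb E\exp(c\varepsilon\delta\sum_l\xi^S_l)\le e^{Cn\ell}$. There are at most $e^{n\ell}$ subsets, so
$$\mathbb E\max_S\sum_l\xi_l^S\le\frac{Cn\ell}{\varepsilon\delta}=\frac{Cnp\delta}\varepsilon.$$
Now sum (A.4) over the $n$ steps, and use Lemma A.4, (A.2) and (A.5):
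$$\mathbb E\max_S\big|V(S)-\mathbb E_WV(A_S+W)\big|\le C\Big(\frac\delta\varepsilon+\varepsilon h+\sqrt{\delta h}\Big)\le C\big(\delta+\sqrt{\delta h}\big).$$

The matrix $A_S^\top A_S/p$ differs from $D_S$ only through rows without spikes. Hence
$$p^{-1}\|D_S-A_S^\top A_S/p\|_1\le\rho T^2/p\le\rho\delta.$$
Lemmas A.1 and A.2 complete the proof of Theorem 2.1. ∎

## B Proofs of Theorems 3.1 and 3.3 and Corollary 3.2

Since $\mathbb P(py_j>t)\le pmt^{-\varphi/2}$, inequality (A.1) gives
$$\mathbb E\max_{|J|\le k}\frac1p\sum_{j\in J}y_j\le Ch\,(k/p)^{1-2/\varphi}.\tag{B.1}$$

*Proof of Theorem 3.1(i).* Both $V$ and $\Phi$ lie in $[0,\tau^{-2}]$, so we may assume $h\le1$. By Lemma A.1 and (B.1),
$$\mathbb E\max_S|\Phi(D_S)-\Phi(0)|\le C\,\mathbb E\max_S\operatorname{tr}D_S\le Ch.$$
Theorem 2.1 gives the claim. ∎

*Proof of Theorem 3.3.* We first show that, for every $D\succeq0$,
$$|\Phi(D)-\Phi(0)+\operatorname{tr}\Omega D|\le C\operatorname{tr}D^2.\tag{B.2}$$
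Since $\Phi$ is bounded and $\operatorname{tr}D\le(\operatorname{tr}D^2)^{1/2}$, this is immediate unless $\operatorname{tr}D^2$ is small. In that case Lemma A.1 gives $|a-a_0|+|u-u_0|\le C(\operatorname{tr}D^2)^{1/2}$. In particular $a>0$, so the positive part in (2.1) is inactive.

Let $E=(a-a_0)\operatorname{Id}+D/(1+u)$. The resolvent identity gives $R-R_0=-R_0ER_0+RER_0ER_0$. So, for $B\in\{K,Q\}$,
$$\operatorname{tr}B(R-R_0)=-(a-a_0)\operatorname{tr}BR_0^2-\frac{\operatorname{tr}R_0BR_0D}{1+u_0}+O(\operatorname{tr}D^2).$$
For $B=K$, the left side equals $a-a_0$. Solving for $a-a_0$ and substituting into the case $B=Q$ proves (B.2).

Next, fix $L\ge1$. Split $D_S=D_S'+D_S''$, where $D'_S$ collects the rows with $h/L\le y_j\le Lh$. Since $N=(ph)^{\varphi/2}$, Assumption 1.1(c) gives
$$\mathbb E\max_S\operatorname{tr}D_S''\le\frac{\rho h}L+\frac Np\,\mathbb E\big[z^2\mathbf 1(z^2>pLh)\big]\le\frac{Ch}L .$$
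Also, $(D_S')_{ii}\le Lh\cdot\#\{j\le N:Z_{ji}^2\ge ph/L\}$. This count is binomial with mean at most $mL^{\varphi/2}$. Therefore
$$\mathbb E\max_S\operatorname{tr}(D_S')^2\le CL^{\varphi+2}h^2.$$
Apply (B.2) to $D_S'$, and remove $D_S''$ using the Lipschitz bound in Lemma A.1. With $L=h^{-1/(\varphi+3)}$, both errors are $O(h^{1+1/(\varphi+3)})$. Theorem 2.1 completes the proof. ∎

*Proof of Theorem 3.1(ii).* Let $C_0$ be a large constant and $c_0$ a small one. We consider three cases.

**Case 1: $C_0\delta\le h\le c_0$.** Here $N\ge p^{\varphi/4}$. Put $\eta=4\rho/N$ and $T_1=\eta^{-1/\varphi}$. Let $z$ be symmetric, with $|z|=T_1$ with probability $\eta$, and
$$|z|=\Big(\frac{1-\eta T_1^2}{1-\eta}\Big)^{1/2}\le1$$
otherwise. Then $z$ has variance one and $\mathbb E|z|^\varphi\le2$, which is below the Gaussian moment.

Since $p\eta\le1$, a row contains an entry $\pm T_1$ with probability at least $p\eta/2=2n/N$. With probability $1-e^{-cp}$, at least $n$ rows do. Select the first $n$ of them.

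Each selected row has $y_j=(4\rho)^{-2/\varphi}h$, and its position $I_j$ is uniform. Its expected score is therefore $(4\rho)^{-2/\varphi}h\operatorname{tr}\Omega\ge ch$. By Theorem 3.3 and (2.2), the expected gain is at least
$$ch-C\big(\delta+\sqrt{\delta h}+h^{1+1/(\varphi+3)}+e^{-cp}\big).$$
This is at least $ch/2$ once $C_0$ is large and $c_0$ is small.

**Case 2: $h>c_0$.** Apply Case 1 to the largest initial part of the pool for which $h\le c_0$. This gives a gain of constant order.

**Case 3: $h<C_0\delta$.** Here $N\le p^{\varphi/2}$, and we take Gaussian entries. Form $n$ disjoint groups of $k=\lfloor N/n\rfloor\ge2$ rows. Select the longest row of each group.

An unselected row has the law of $\sqrt{pt}\,\omega$, where $\omega$ is uniform on the sphere and $t\sim\chi^2_p/p$ is independent of $\omega$. A selected row has the law of $\sqrt{pt^*}\,\omega$, where $t^*$ is the maximum of $t$ and $k-1$ independent copies of $t$. Use this coupling, and lengthen the rows one at a time. By (A.3), each step decreases $V$ by at least
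$$\frac{(t^*-t)\,\omega^\top GQG\,\omega}{p\,(1+t^*/\tau)^2}\ge0,$$
where $G$ is formed from the other rows. The variables $G$, $\omega$ and $(t,t^*)$ are independent. By Jensen's inequality and $\mathbb Et^*\le C$,
$$\mathbb E\,\omega^\top GQG\,\omega\ge\tau\,(\mathbb E\operatorname{tr}G^{-1})^{-2}\ge c.$$

Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII) says that the tail of $(\chi_p^2-p)/\sqrt{2p}$ is asymptotic to the Gaussian tail at levels $o(p^{1/6})$. Since $c\log(eN/n)\le\log k\le C\log p$, the event $\{t\le1,\ 1+c\delta\le t^*\le2\}$ has probability at least $c$. Summing over the $n$ steps gives a gain of at least $c\delta$. ∎

*Proof of Corollary 3.2.* Put $\varrho=\kappa^2/(\kappa^2+d^2)$. Then $\beta^{(1)}=\varrho\beta^{(2)}+\beta'$, where $\beta'$ is independent of $\beta^{(2)}$ and has covariance $(\kappa^2+d^2)(1-\varrho^2)\operatorname{Id}/p$.

Given the target data, the two regression vectors are jointly Gaussian. The covariances of $\beta^{(2)}$ and $\beta^{(1)}$ are $P_2/p$ and $P_1/p$, where
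$$P_2=\Big(\frac{\operatorname{Id}}{\kappa^2+d^2}+\frac{X^{(2)\top}X^{(2)}}{p\sigma^2}\Big)^{-1},\qquad P_1=\varrho^2P_2+(\kappa^2+d^2)(1-\varrho^2)\operatorname{Id}.$$
Moreover, $\beta^{(2)}$ equals $J\beta^{(1)}$ plus a Gaussian vector independent of $\beta^{(1)}$, where $J=\varrho P_2P_1^{-1}$.

Each query depends only on data already seen, so the query rule contributes no factor involving the parameters to the likelihood. The posterior is thus the usual Gaussian posterior for the queried set $S$. Its Bayes loss is $L_0+V'(S)$. Here $L_0$ does not depend on $S$, and $V'$ is (1.1) with
$$K'=\sigma^2(\Sigma^{(1)})^{-1/2}P_1^{-1}(\Sigma^{(1)})^{-1/2},\qquad Q'=\sigma^2(\Sigma^{(1)})^{-1/2}J^\top\Sigma^{(2)}J(\Sigma^{(1)})^{-1/2}.$$
The minimizer of $V'$ can be computed without labels. Hence
$$L_{\rm pas}-L_{\rm act}=\mathbb E\big[V'([n])-\min_SV'(S)\big].$$
The eigenvalues of $K'$ and $Q'$ lie in $[c,C]$, so Theorem 3.1 applies. ∎

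## C Proofs for Power-Law Entries

In both results $N/p\to\infty$. The position $I_j$ is uniform and independent of $y_j$. Therefore, uniformly in $i$ and in $x\ge x_1$ for any fixed $x_1>0$,
$$N\,\mathbb P(I_j=i,\ y_j>xh_b)=(1+o(1))\,x^{-\varphi/2}.\tag{C.1}$$

*Proof of Example 3.4.* Let $x_0=\bar c\rho^{-2/\varphi}$, which lies in $[c,C]$. Let $\mathcal A$ be the set of rows with score above $x_0h_b$. By (C.1), for $x\ge x_0$, the expected number of scores above $xh_b$ is $(1+o(1))\,p\,(\bar c/x)^{\varphi/2}$. Integrating gives
$$\mathbb E|\mathcal A|=(1+o(1))\,n,\qquad \mathbb E\sum_{j\in\mathcal A}\frac{c_{I_j}y_j}{h_b}=(1+o(1))\,\frac{\varphi}{\varphi-2}\,nx_0 .$$
Both quantities are sums of independent terms, and both have variance $O(p)$ because $\varphi>4$. So they concentrate around their means.

The set of the $n$ highest scores either contains $\mathcal A$ or is contained in it. The same holds for the output of the one-pass rule. Each set therefore differs from $\mathcal A$ in $o_{\mathbb P}(p)$ rows. By (B.1), these rows contribute $o_{\mathbb P}(h)$ to the sum in Theorem 3.3. That theorem now gives both claims. ∎

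*Proof of Theorem 3.5.*

**Step 1: averaging over the target.** By [A, Fact E.1], the smallest eigenvalue of $Z^{(2)\top}Z^{(2)}/p$ is bounded below with high probability. On this event, adding $\eta\operatorname{Id}$ inside the inverse changes every $V(S)$ by $O(\eta)$.

Fix a small $\eta>0$. Adjoin the target rows to the pool, and apply Theorem 2.1 with $K=\eta\operatorname{Id}$, $Q=\operatorname{Id}$ and subset size $n+n_2$. Its error tends to zero. By (B.1) applied to the target rows alone, they add $o_{\mathbb P}(1)$ to $\operatorname{tr}D_S$, so we may omit them from $D_S$.

The system (2.1) now reads
$$a=\nu+\eta u+o(1),\qquad \frac u{1+u}=\operatorname{tr}\big[(1+u)(\eta+a)\operatorname{Id}+D_S\big]^{-1},$$
and its value is $\Phi=u\le1/\nu+o(1)$. Hence $\theta=\nu(1+u)$ satisfies
$$\operatorname{tr}(\theta\operatorname{Id}+D_S)^{-1}+\nu/\theta=1\tag{C.2}$$
up to an error $O(\eta)+o(1)$, uniformly in $S$.

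The left side of (C.2) decreases with slope at most $-\nu/\theta^2$. So (C.2) has a unique root $\theta_S\in[\nu,\nu+1]$, and $|\theta-\theta_S|\le O(\eta)+o(1)$. Letting $\eta\to0$ after $p\to\infty$, we obtain
$$\max_S|V(S)-\theta_S/\nu+1|\to0\quad\text{in probability}.$$
By monotonicity, $\min_S\theta_S$ is the root of $U_p(\theta)+\nu/\theta=1$, where
$$U_p(\theta)=\min_S\operatorname{tr}(\theta\operatorname{Id}+D_S)^{-1}.$$

**Step 2: the allocation problem.** Fix $\theta>0$. For column $i$, list the values $y_j$ with $I_j=i$ in decreasing order. Let $g_{i,l}$ be the decrease in $1/(\theta+D_{ii})$ when the $l$-th value is added after the first $l-1$.

These decreases are nonincreasing in $l$. An optimal set therefore takes the $n$ largest among all $g_{i,l}$. This gives
$$U_p(\theta)=\frac1\theta-\inf_{x>0}\Big\{\frac np\,x+\frac1p\sum_{i,l}(g_{i,l}-x)_+\Big\}.$$

Fix $x>0$. The sum $\sum_l(g_{i,l}-x)_+$ is at most $1/\theta$. It is a continuous function of the values in column $i$, and only values exceeding $\theta^2x$ affect it.

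The rows are independent. By (C.1), the values in any two fixed columns converge jointly to two independent copies of $(\zeta\Gamma_l^{-2/\varphi})_{l\ge1}$. The columns are exchangeable, so computing the first two moments gives
$$\frac1p\sum_{i,l}(g_{i,l}-x)_+\to\mathbb E\sum_l(g_l-x)_+\quad\text{in probability}.$$

Both sides are nonincreasing in $x$ and vanish for $x\ge1/\theta$, and the limit is continuous. So the convergence is uniform on $[x_1,\infty)$ for every $x_1>0$. Restricting either infimum to this range changes it by $O(x_1)$. Hence $U_p(\theta)\to U(\theta)$ in probability.

The functions $U_p$ are decreasing, lie in $[0,1/\theta]$, and are uniformly Lipschitz away from zero. Thus $U(\theta)+\nu/\theta$ is continuous and strictly decreasing, and it equals one at a unique point $\theta^\star\in[\nu,\nu+1]$. It follows that $\min_S\theta_S\to\theta^\star$ in probability. Step 1 completes the proof. ∎
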